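\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\renewcommand{\rho}{\varrho}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\inter}[2]{\left[ #1\,.\,.\,#2\right)}

\title{Excited states of free fermions and superpositions of determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

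\begin{document}
\maketitle

\begin{abstract}
A union of $m$ independent sine processes of equal density is $\alpha$-determinantal with $\alpha=-1/m$. Cunden, Majumdar and O'Connell obtained these processes at the centre of a harmonic trap, as iterated limits of free fermions filling a few blocks of consecutive levels. Here the block structure is removed. Let $N\to\infty$ free fermions in a convex trap on the line occupy any set of levels with indices at most $e^{o(N)}$. Outside a region containing a vanishing fraction of the particles, every local scaling limit is an independent union of a Poisson process and at most countably many translation invariant determinantal processes. We determine exactly which unions occur, and give necessary and sufficient conditions for the limit to be the $\alpha$-determinantal sine process. For the harmonic trap we find the exact condition on the levels under which the classification holds. For block states, the iterated limit is replaced by an arbitrary joint limit, in any locally Lipschitz trap that varies slowly near the point of observation.
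\end{abstract}

\section{Introduction}

A point process on the line is called $\alpha$-determinantal with kernel $K$ when its correlation functions are
\begin{equation}
\rho_r(x_1,\dots,x_r)=\sum_{\tau\in S_r}\alpha^{\,r-\mathrm{cyc}(\tau)}\prod_{i=1}^rK(x_i,x_{\tau(i)}),\qquad r\geq1,
\end{equation}
where $\mathrm{cyc}(\tau)$ counts the cycles of $\tau$. The sum is the $\alpha$-determinant of Vere-Jones~\cite{VJ}, and the processes are due to Shirai and Takahashi~\cite{ST}. For $\alpha=-1$ they are the determinantal processes~\cite{Macchi,Soshnikov}. A union of $m$ independent determinantal processes with kernel $K/m$ is $\alpha$-determinantal with $\alpha=-1/m$.

The translation invariant examples that we need are indexed by \emph{symbols}, that is, integrable functions $f\colon\R\to[0,1]$. Put
\begin{equation}
\kappa_f(x)=\int f(p)e^{ipx}\frac{\de p}{2\pi},\qquad \theta(f)=\kappa_f(0),
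\end{equation}
and let $\Det(f)$ be the determinantal process with kernel $\kappa_f(x-y)$. It has density $\theta(f)$, and its law is unchanged if $f$ is translated or reflected. We write $\cS_m$ for the union of $m$ independent copies of the sine process $\Det(\one_{[-\pi/m,\pi/m]})$. This is the $\alpha$-determinantal process with $\alpha=-1/m$ and kernel $\frac{\sin\pi\alpha(x-y)}{\pi\alpha(x-y)}$.

Cunden, Majumdar and O'Connell~\cite{CMO} discovered that $\cS_m$ arises from excited states of non-interacting fermions. In their theorem the potential is harmonic, the gas is observed at the centre of the trap, and the occupied levels form a fixed number of blocks of suitably tuned sizes. The number of particles is sent to infinity first, and the blocks are pulled apart afterwards.

The aim of this paper is to find the local limits when the occupied levels have no prescribed structure. The answer is the class $\cC$ of independent unions
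\begin{equation}
\Poi(\lambda)\oplus\Det(f_0)\oplus\bigoplus_{j\geq1}\big(\Det(f_j)\oplus\Det(f_j)\big),
\qquad \lambda+\theta(f_0)+2\sum_{j\geq1}\theta(f_j)=1 .
\label{eq:class}
\end{equation}
Here $\Poi(\lambda)$ is the Poisson process of density $\lambda\geq0$, the symbol $f_0$ is even, and any of the symbols may vanish. Each $\cS_m$ belongs to $\cC$.

Let $N\to\infty$ fermions in a convex trap occupy a set $J$ of levels that meets only $o(N)$ dyadic ranges of indices. This holds, for instance, if $\max J=e^{o(N)}$. We prove that, outside a region containing $o(N)$ particles on average, the locally rescaled processes are relatively compact and all their limit points lie in $\cC$. The trap may change with $N$ in any way. No member of $\cC$ can be omitted, and for the harmonic trap the condition on $J$ is also necessary. The same classification holds for a fixed locally Lipschitz trap with any number of wells, in the semiclassical regime of bounded energies and $N\gg\hbar^{-2/3}$.

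The limit can be read off from the local distribution of classical momenta. Each cluster of momenta produces a determinantal process, distant clusters become independent, and thinly spread momenta produce the Poisson part. This yields necessary and sufficient conditions for convergence to $\cS_m$. For block states we verify these conditions at any given point near which the potential varies slowly, and so recover the theorem of~\cite{CMO} with no restriction on the order of the limits. The precise statements are collected in the Theorem of Section~\ref{sec:sum}.

Section~\ref{sec:fermions} recalls earlier work and fixes the setting. Section~\ref{sec:excited} derives the classification from two local hypotheses. These hypotheses are verified for block states in Section~\ref{sec:block}, and for general sets of levels at typical points in Section~\ref{sec:typical}. Section~\ref{sec:sum} contains the Theorem and some remarks.

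\paragraph{Some notation.} Fourier transforms of functions and measures are $\hat g(p)=\int g(x)e^{ipx}\de x$ and $\hat\nu(x)=\int e^{ipx}\nu(\de p)$. The measure $\nu(a+\cdot)$ gives mass $\nu(a+A)$ to the set $A$. Vague convergence means convergence against $C_c$; for bounded sequences of measures it extends to $C_0$. As in~\cite{CMO}, $\inter{a}{b}$ is the set of integers $k$ with $\lfloor a\rfloor\leq k<\lfloor b\rfloor$. Limits are taken as $n\to\infty$ unless otherwise stated, and the index $n$ is often suppressed.

\section{Free fermions in a confining potential and determinantal processes}
\label{sec:fermions}

Determinantal processes were introduced by Macchi~\cite{Macchi} to describe fermions. For the ground state of a trapped gas, universality of the sine kernel was derived in the physics literature~\cite{Eisler,DLMS16}. Deleporte and Lambert~\cite{DL} proved it for smooth semiclassical potentials, together with its analogue in every dimension and a sharp error term. Subtracting such asymptotics gives information on a bounded number of blocks in a fixed smooth potential, and in that case our Section~\ref{sec:block} is close to what is known. The errors add up over the blocks, however, so subtraction does not reach general sets of levels.

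Symbols other than the indicator of an interval appear at positive temperature~\cite{DLMS16} and in the Fermi shell models of~\cite{TSZ}. For translation invariant lattice models, Riddell and M\"uller~\cite{RM} compare \emph{randomly chosen} eigenstates with generalised Gibbs ensembles. In our setting the eigenstate is deterministic, and the momenta may be much larger than the density. It is this last feature that produces limits outside the determinantal class. The decoupling of distant frequencies behind it is the central idea of~\cite{CMO}. Our results also have a precedent in Lubinsky's work on orthogonal polynomials, where universality is deduced from the diagonal of the kernel~\cite{Lub1} and is shown to hold in measure~\cite{Lub2}.

By a \emph{trap} we mean a locally Lipschitz function $V\colon\R\to\R$ tending to $+\infty$ at $\pm\infty$. The operator $H=-\de^2/\de x^2+V$ has simple eigenvalues $E_0<E_1<\cdots$ and an orthonormal basis of real eigenfunctions $\psi_k$, where $\psi_k$ has exactly $k$ zeros. The harmonic trap is $V=x^2/4$, with $E_k=k+1/2$. Given a set $J$ of $N$ levels, the particle positions in the Slater determinant of $(\psi_k)_{k\in J}$ form a determinantal process with kernel and intensity measure
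\begin{equation}
K_J(x,y)=\sum_{k\in J}\psi_k(x)\psi_k(y),\qquad \mu(\de x)=\rho_1(x)\de x=K_J(x,x)\de x .
\end{equation}

Let $\{X_i\}$ be a determinantal process with locally trace class kernel $0\leq K\leq1$, and let $g\in C_c(\R)$ satisfy $0\leq g<1$. Then~\cite{ST,Soshnikov}
\begin{equation}
\mathbb{E}\prod_i\big(1-g(X_i)\big)=\exp\Big(-\sum_{r\geq1}\frac{\tr(gK)^r}{r}\Big),
\qquad 0\leq\tr(gK)^r\leq\|g\|_\infty^{r-1}\int g\rho_1 .
\label{eq:gen}
\end{equation}
Weak convergence of point processes is equivalent to convergence of the left side for all such $g$~\cite[Chapter 4]{Kallenberg}.

\paragraph{Local units.} A \emph{frame} is a sequence $(V_n,J_n,x_n,\ell_n)$ of traps, finite sets of levels, points and positive lengths. We study the rescaled processes
\begin{equation}
\Xi_n=\big\{(X_i-x_n)/\ell_n\big\}.
\end{equation}
The process $\Xi_n$ is again a free fermion process. Its trap is $\ell_n^2\big(V_n(x_n+\ell_n\,\cdot)-V_n(x_n)\big)$, its energies are $\ell_n^2(E_k-V_n(x_n))$, and its eigenfunctions are $\ell_n^{1/2}\psi_k(x_n+\ell_n\,\cdot)$. When we work in \emph{local units}, the letters $V,E_k,\psi_k,\rho_r,\mu$ refer to this rescaled system. Then $V(0)=0$, and $p_k=\sqrt{(E_k)_+}$ is the classical momentum of level $k$ at the point of observation.

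\begin{defn}
Work in local units and put $v(T)=\int_{-2T}^{2T}|V'|$. Level $k$ is \emph{$T$-slow} if $E_k\leq Tv(T)$. The frame is \emph{regular} if $\mu([-\frac12,\frac12])$ is bounded and
\begin{equation}
\Gamma_T:=\frac{1}{1+\mu([-T,T])}\sum_{k\in J,\ T\text{-slow}}\ \int_{-T}^T\psi_k^2\longrightarrow0\qquad\text{for }T=1,2,\dots
\label{eq:regular}
\end{equation}
It is \emph{flat} if
\begin{equation}
\Delta_T:=\int_{-T}^T|\rho_1-1|\longrightarrow0\qquad\text{for }T=1,2,\dots
\label{eq:flat}
\end{equation}
Its \emph{momentum distribution} is the even measure
\begin{equation}
\nu_n=\sum_{k\in J}\Big(\int_{-1/2}^{1/2}\psi_k^2\Big)\frac{\delta_{p_k}+\delta_{-p_k}}{2}.
\end{equation}
\end{defn}

Regularity says that few of the particles in view are close to their turning points. Flatness involves the one-point function only. In a flat frame $\nu_n(\R)\to1$.

\section{Excited states}
\label{sec:excited}

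Throughout this section we use local units.

\subsection{Single levels and the correspondence principle}

We begin with a bound on the density of the low levels. It does not depend on the behaviour of $V$ far away.

\begin{lem}\label{lem:density}
If $E\leq V+t^{-2}$ on $[x-t,x+t]$, then $\sum_{E_k\leq E}\psi_k(x)^2\leq3/t$.
\end{lem}

\begin{proof}
Let $E_k\leq E$ and $\psi_k(x)\neq0$, and choose the sign so that $\psi_k(x)>0$. If $\psi_k'(x)\geq0$, Sturm comparison gives $\psi_k(x+s)\geq\psi_k(x)\cos(s/t)$ for $0\leq s\leq t$. Otherwise the same holds to the left of $x$. Hence one of $\int_x^{x+t}\psi_k$ and $\int_{x-t}^x\psi_k$ is at least $t\sin(1)\psi_k(x)$. By Bessel's inequality the squares of all these integrals add up to at most $2t$, and $2/\sin^2(1)<3$.
\end{proof}

Applying the lemma with $E=Tv(T)$ and arbitrarily large fixed $t$, we see that
\begin{equation}
\text{if $v(T)\to0$ for every $T$, then \eqref{eq:regular} holds.}
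\label{eq:small}
\end{equation}

For $p\neq0$, and for levels with $E_k>0$, define
\begin{equation}
u_p(x)=\exp\Big(ip\int_0^x\sqrt{(1-V/p^2)_+}\Big),\qquad c_k=\frac12\Big(\psi_k(0)-i\frac{\psi_k'(0)}{p_k}\Big).
\end{equation}
Note that $u_{-p}=\bar u_p$. The next lemma is a first order form of the classical Liouville--Green approximation~\cite{Olver}.

\begin{lem}\label{lem:wkb}
Suppose that $p_k>0$ and $\int_{-t}^t|V'|\leq\eps p_k^2$ with $\eps\leq1/40$. Then on $[-t,t]$
\begin{equation}
|\psi_k-c_ku_{p_k}-\bar c_ku_{-p_k}|\leq4\eps|c_k|,\qquad|\psi_k|\leq3|c_k|.
\label{eq:wkb}
\end{equation}
If moreover $p_kt\geq2$, then $\frac1{2t}\int_{-t}^t\psi_k^2\geq|c_k|^2$.
\end{lem}

\begin{proof}
Drop the index $k$. Put $P=\sqrt{p^2-V}$ and $w=\frac12(\psi-i\psi'/P)$, so that $\psi=2\Re w$ and $w(0)=c$. The eigenvalue equation gives $w'=iPw+i\psi'P'/(2P^2)$, whence $|(w\bar u_p)'|\leq|w|\,|P'/P|$. Since $\int_{-t}^t|P'/P|\leq\eps$, Gronwall's inequality gives $|w\bar u_p-c|\leq2\eps|c|$. This proves \eqref{eq:wkb}.

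It follows that $\psi^2\geq2|c|^2+2\Re(c^2u_p^2)-16\eps|c|^2$. From $(u_p^2)'=2iPu_p^2$ and $|P/p-1|\leq\eps$ we get $|\int_{-t}^tu_p^2|\leq1/p+2t\eps$. So the mean of $\psi^2$ is at least $(2-\frac1{pt}-18\eps)|c|^2\geq|c|^2$.
\end{proof}

At high energy $u_p$ need not be close to $e^{ipx}$. Nevertheless, the two families have the same matrix elements in the limit. Call a sequence of nonzero momenta $p$ \emph{admissible} if $v(T)=o(p^2)$ for every $T$. If $p,q$ are admissible and $g$ is bounded, measurable and compactly supported, then
\begin{equation}
\int g\,(u_p\bar u_q)^s\,\de x=\hat g\big(s(p-q)\big)+o(1),\qquad s=1,2.
\label{eq:freeze}
\end{equation}
Indeed, on any fixed compact interval and for large $n$, we have $u_p\bar u_q=e^{i(p-q)y(x)}$, where $y(0)=0$ and
\[
y'=\Big(\frac{|p|+|q|}{\sqrt{p^2-V}+\sqrt{q^2-V}}\Big)^{\operatorname{sgn}(pq)}\longrightarrow1\quad\text{uniformly}.
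\]
For $g\in C_c$, take $y$ as the variable of integration. The new amplitude tends to $g$ in $L^1$, which proves \eqref{eq:freeze}. The general case follows by approximation in $L^1$.

Combining \eqref{eq:wkb} with \eqref{eq:freeze}, we find for admissible $p_k$, $p_l$ and $a$ that
\begin{align}
\int g\,\bar u_a\psi_k&=c_k\hat g(p_k-a)+\bar c_k\hat g(-p_k-a)+o(|c_k|),\label{eq:coef}\\
\int g\,\psi_k\psi_l&=\int g\,\phi_k\phi_l+o(|c_kc_l|),\qquad\phi_k(x)=c_ke^{ip_kx}+\bar c_ke^{-ip_kx}.\label{eq:gram}
\end{align}
The errors are uniform over any sets of levels in which every choice of a sequence is admissible.

\subsection{The exclusion principle and the one-point function}
\label{sec:onepoint}

Consider a regular frame, with $\mu([-\frac12,\frac12])\leq\mu_0$. Fix an integer $T\geq40$, and call a level of $J$ fast if it is not $T$-slow. Lemma~\ref{lem:wkb} applies to the fast levels with $\eps=1/T$ and any $t\leq2T$. The choice $t=1/2$ shows that
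\begin{equation}
\sum_{\text{fast},\ p_k\geq4}|c_k|^2\leq\mu_0 .
\label{eq:high}
\end{equation}
Let $\delta\geq1/T$. If some fast level has $p_k\leq\delta$, then $|V|\leq\delta^2$ on $[-2T,2T]$. Lemma~\ref{lem:density} with $t=1/(2\delta)$ therefore gives
\begin{equation}
\sum_{\text{fast},\ p_k\leq\delta}\psi_k^2\leq6\delta\quad\text{on }[-T,T].
\label{eq:low}
\end{equation}
Thus the fast levels contribute at most $9\mu_0+24$ to the density on $[-T,T]$. By \eqref{eq:regular}, the $T$-slow levels of $J$ then have total mass $o(1)$ there.

Choose integers $T_n\to\infty$ so slowly that the last statement remains true for $T=T_n$. Let $F$ be the set of levels in $J$ that are not $T_n$-slow and have $p_k\geq2/T_n$. From \eqref{eq:high}, \eqref{eq:low} and Lemma~\ref{lem:wkb} with $t=T_n$ we obtain
\begin{equation}
\sum_{k\in J\setminus F}\psi_k^2\to0\ \text{ in }L^1_\loc,\qquad
\sum_{k\in F,\ p_k\leq\delta}|c_k|^2\leq6\delta\ \ (\delta>0),\qquad
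\sum_{k\in F}|c_k|^2\leq\mu_0+24 .
\label{eq:F}
\end{equation}
Every sequence of levels chosen from $F$ is admissible. Introduce the bounded sequences of measures
\begin{equation}
\sigma_n=\sum_{k\in F}|c_k|^2(\delta_{p_k}+\delta_{-p_k}),\qquad
\zeta_n=\sum_{k\in F}\big(c_k^2\delta_{p_k}+\bar c_k^{\,2}\delta_{-p_k}\big).
\end{equation}
They satisfy $|\zeta_n|\leq\sigma_n$ and
\begin{equation}
\sum_{k\in F}\phi_k(x)\phi_k(y)=\hat\sigma_n(x-y)+\hat\zeta_n(x+y).
\label{eq:split}
\end{equation}
The second term describes the interference of waves moving in opposite directions. The exclusion principle bounds the two terms jointly.

\begin{lem}\label{lem:pauli}
Let $a_n\in\R$, and suppose that $\sigma_n(a_n+\cdot)\to\sigma$ and $\zeta_n(a_n+\cdot)\to\zeta$ vaguely along a subsequence. Then $\sigma+|\zeta|\leq\de p/2\pi$.
\end{lem}

\begin{proof}
Since $|\zeta|\leq\sigma$, we may assume $\sigma\neq0$. Then $\sigma_n$ has an atom at bounded distance from $a_n$. After a bounded shift, a reflection and a further extraction, we may assume that $a_n=p_{k_n}$ with $k_n\in F$, and that $a_n\to a_\infty\in[0,\infty]$.

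Let $g\in C_c$ be complex valued. Bessel's inequality for the function $2\Re(g\bar u_{a_n})$, together with \eqref{eq:freeze} and \eqref{eq:coef}, gives
\[
\sum_{k\in F}\Big(2\Re\big[c_k\hat g(p_k-a_n)+\bar c_k\hat g(-p_k-a_n)\big]\Big)^2\leq2\|g\|_2^2+2\Re\,\widehat{g^2}(-2a_n)+o(1).
\]
The explicit terms on both sides are continuous in $g\in L^1\cap L^2$, uniformly in $n$. So the inequality extends to Schwartz functions.

Take $G=\hat g$ smooth with compact support in $(-a_\infty,\infty)$. For large $n$, both $G(-p_k-a_n)$ and $\widehat{g^2}(-2a_n)$ vanish. In the limit,
\[
\int|G|^2\de\sigma+\Re\int G^2\de\zeta\leq\int|G|^2\frac{\de p}{2\pi}.
\]
Choosing $G$ with constant phase gives $\sigma+\Re(e^{i\vartheta}\zeta)\leq\de p/2\pi$ on $(-a_\infty,\infty)$ for every $\vartheta$. This is the claim on that set. If $a_\infty<\infty$, the opposite half-line follows by symmetry, and $\sigma(\{-a_\infty\})=0$ by the second bound in \eqref{eq:F}.
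\end{proof}

\begin{lem}\label{lem:onepoint}
In a regular frame put $\bar\rho=\sigma_n(\R)$. Then $\mu([-\frac12,\frac12])\leq2\bar\rho+o(1)$, and for every $L>0$
\begin{equation}
\int_{-L}^L|\rho_1-\bar\rho|\leq\sqrt{2L\bar\rho}+o(1).
\label{eq:sqrt}
\end{equation}
The frame is flat if and only if $\bar\rho\to1$ and $\hat\zeta_n\to0$ in $L^2_\loc$. In that case $\hat\nu_n-\hat\sigma_n\to0$ locally uniformly.
\end{lem}

\begin{proof}
By \eqref{eq:wkb} and \eqref{eq:F}, $\rho_1=\bar\rho+z+o(1)$ in $L^1_\loc$, where $z(x)=\int u_p(x)^2\zeta_n(\de p)$ is real and $|z|\leq\bar\rho$. This gives the first assertion. For $g\in C_c$, formula \eqref{eq:freeze} with $s=2$ gives
\begin{equation}
\int gz^2=\iint\hat g\big(2(p-q)\big)\,\zeta_n(\de p)\,\overline{\zeta_n}(\de q)+o(1)=\int g(x)|\hat\zeta_n(2x)|^2\de x+o(1).
\label{eq:z}
\end{equation}
Take $g(x)=(1-|x|/2L)_+$, so that $\hat g\geq0$. By Lemma~\ref{lem:pauli} and vague compactness,
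\[
\limsup_n\ \sup_q\int\hat g\big(2(p-q)\big)\sigma_n(\de p)\leq\int\hat g(2p)\frac{\de p}{2\pi}=\frac12 .
\]
Hence $\int_{-L}^Lz^2\leq2\int gz^2\leq\bar\rho+o(1)$, and \eqref{eq:sqrt} follows from the Cauchy--Schwarz inequality.

If the frame is flat, \eqref{eq:sqrt} with large $L$ forces $\bar\rho\to1$. Given this, flatness means that $z\to0$ in $L^1_\loc$. As $z$ is bounded, \eqref{eq:z} shows that this is equivalent to $\hat\zeta_n\to0$ in $L^2_\loc$. Finally, \eqref{eq:gram} gives $\int_{-1/2}^{1/2}\psi_k^2=2|c_k|^2+2\Re(c_k^2)\frac{\sin p_k}{p_k}+o(|c_k|^2)$ for $k\in F$. Therefore, uniformly in $x$,
\[
\hat\nu_n(x)=\hat\sigma_n(x)+\frac14\int_{-1}^1\big(\hat\zeta_n(y+x)+\hat\zeta_n(y-x)\big)\de y+o(1),
\]
which proves the last assertion.
\end{proof}

The functions $\hat g$ with $g\in C_c$ are dense in $C_0$. So in a regular and flat frame
\begin{equation}
(\nu_n-\sigma_n)(a_n+\cdot)\to0\quad\text{vaguely, for every sequence }a_n .
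\label{eq:same}
\end{equation}
By Lemma~\ref{lem:pauli}, every vague limit of translates of $\nu_n$ is then of the form $f(p)\de p/2\pi$ for a symbol $f$. We identify such a measure with its symbol.

\subsection{Scaling limits and $\alpha$-determinants}

For real $g\in C_c$, a finite measure $\nu$ and $r\geq2$, put
\begin{equation}
\Lambda_r(g,\nu)=\int\prod_{i=1}^r\hat g(q_i-q_{i+1})\,\nu(\de q_1)\cdots\nu(\de q_r),\qquad q_{r+1}=q_1 .
\end{equation}
This is $\tr(gK)^r$ for the kernel $K(x,y)=\hat\nu(x-y)$. In a regular and flat frame,
\begin{equation}
\tr(gK_J)^r=\Lambda_r(g,\nu_n)+o(1),\qquad r\geq2.
\label{eq:traces}
\end{equation}
To see this, restrict all kernels to the support of $g$. By \eqref{eq:F}, $K_J-K_F\to0$ in trace norm. Next, $\tr(gK_F)^r$ is the sum over $k_1,\dots,k_r\in F$ of the cyclic products $\prod_i\int g\psi_{k_i}\psi_{k_{i+1}}$. By \eqref{eq:gram} and \eqref{eq:F}, we may replace $K_F$ by the kernel \eqref{eq:split} at a cost $o(1)$. By Lemma~\ref{lem:onepoint}, that kernel differs from $\hat\nu_n(x-y)$ by $o(1)$ in Hilbert--Schmidt norm, which suffices for $r\geq2$.

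The measures $\nu_n$ need not be tight. We say that a bounded sequence of positive measures $\nu_n$ has \emph{profiles} $(\nu^j)_{j\in I}$, with $I$ at most countable, if there are centres $a_{n,j}\in\R$ with the following two properties.
\begin{itemize}
\item[(P1)] $|a_{n,i}-a_{n,j}|\to\infty$ for $i\neq j$, and $\nu_n(a_{n,j}+\cdot)\to\nu^j$ vaguely.
\item[(P2)] For every $\eps>0$ there are a finite set $I_0\subset I$ and $R>0$ such that, for large $n$, every interval of length one at distance more than $R$ from $\{a_{n,j}:j\in I_0\}$ has $\nu_n$-mass at most $\eps$.
\end{itemize}
Property (P1) implies $\sum_j\nu^j(\R)\leq\liminf\nu_n(\R)$. The next lemma is the concentration-compactness principle of Lions~\cite{Lions}, in the form given by Mukherjee and Varadhan~\cite[Theorem 3.2]{MV}. We include a proof in order to keep track of the symmetry.

\begin{lem}\label{lem:profiles}
If $\nu_n$ has profiles $(\nu^j)$, then $\Lambda_r(g,\nu_n)\to\sum_j\Lambda_r(g,\nu^j)$ for $r\geq2$. Every bounded sequence of even positive measures has a subsequence with profiles consisting of one even measure and at most countably many pairs of mirror images.
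\end{lem}

\begin{proof}
The integrand of $\Lambda_r$ is continuous, is invariant under common translations, and tends to zero as $\max_i|q_i-q_1|\to\infty$. By uniform approximation we may replace it by such a function $\Phi$ that vanishes when $\max_i|q_i-q_1|>D$. Take $\eps,I_0,R$ as in (P2), and $R'>R+D+1$ such that $\pm R'$ are not atoms of any $\nu^j$. The region where $q_1$ is at distance more than $R'$ from the centres indexed by $I_0$ contributes at most $\|\Phi\|_\infty\nu_n(\R)((2D+1)\eps)^{r-1}$. The contribution of $|q_1-a_{n,j}|\leq R'$ tends to $\int_{|q_1|\leq R'}\Phi\,\de(\nu^j)^{\otimes r}$. Now let $R'\to\infty$, $I_0\uparrow I$ and $\eps\to0$.

For the second assertion, list the cells $[i,i+1)$, $i=0,1,\dots$, in order of decreasing mass, with left endpoints $i_{n,1},i_{n,2},\dots$. Put also $i_{n,0}=0$. Cells other than the first $s$ have mass at most $\nu_n(\R)/s$. Extract a subsequence along which every $\nu_n(i_{n,s}+\cdot)$ converges vaguely, and every difference $i_{n,s}-i_{n,s'}$ is eventually constant or tends to $\pm\infty$. Call $s$ and $s'$ equivalent in the first case. As centres take $0$ for the class of $s=0$, and $\pm i_{n,s}$ for one index $s$ from each other class. Then (P1) and (P2) hold.
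\end{proof}

\begin{prop}\label{prop:limit}
Suppose that the frame is regular and flat, and that $\nu_n$ has profiles. Then the profiles are symbols $f_j$, and
\begin{equation}
\Xi_n\longrightarrow\Poi\Big(1-\sum_{j\in I}\theta(f_j)\Big)\oplus\bigoplus_{j\in I}\Det(f_j)\quad\text{weakly}.
\label{eq:limit}
\end{equation}
Moreover, $\rho_2$ converges vaguely to the two-point function of the limit, which is $1-\sum_j|\kappa_{f_j}(x-y)|^2$.
\end{prop}

\begin{proof}
The first claim was noted after \eqref{eq:same}. Flatness gives $\tr(gK_J)\to\int g$. By \eqref{eq:traces}, Lemma~\ref{lem:profiles} and dominated convergence, the functional \eqref{eq:gen} tends to
\[
\exp\Big(-\int g-\sum_j\sum_{r\geq2}\frac{\Lambda_r(g,f_j)}{r}\Big).
\]
This is the product of the corresponding functionals of the processes on the right of \eqref{eq:limit}. The last claim follows from the identity $\iint g(x)g(y)\rho_2(x,y)\,\de x\,\de y=(\int g\rho_1)^2-\tr(gK_J)^2$ and polarisation.
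\end{proof}

Together with Lemma~\ref{lem:profiles}, this shows that in a regular and flat frame every subsequence of $\Xi_n$ has a limit point in $\cC$. We can now say exactly when the limit is $\cS_m$.

\begin{prop}\label{prop:criterion}
Let $m\geq1$ be an integer. In a regular and flat frame the following are equivalent:
\begin{itemize}
\item[(a)] $\Xi_n\to\cS_m$ weakly;
\item[(b)] $\rho_2(x,y)\to1-\frac1m\Big(\frac{\sin(\pi(x-y)/m)}{\pi(x-y)/m}\Big)^2$ vaguely;
\item[(c)] there are $a_{n,1},\dots,a_{n,m}$, with mutual distances tending to infinity, such that for each $j$ we have $\nu_n(a_{n,j}+\cdot)\to\one_{[-\pi/m,\pi/m]}\,\de p/2\pi$ vaguely.
\end{itemize}
\end{prop}

\begin{proof}
Under (c) the $m$ limits carry all the mass, so (P2) holds and Proposition~\ref{prop:limit} gives (a). Applied along subsequences with profiles, the same proposition shows that (a) implies (b).

Assume (b), and pass to a subsequence with profiles $f_j$. Then
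\begin{equation}
\sum_j|\kappa_{f_j}(x)|^2=\frac1m\Big(\frac{\sin(\pi x/m)}{\pi x/m}\Big)^2,\qquad
\sum_j\int f_j(p)f_j(p+q)\frac{\de p}{2\pi}=\Big(1-\frac{m|q|}{2\pi}\Big)_+ .
\end{equation}
The second identity is the Fourier transform of the first. Both hold everywhere, because the series converge uniformly. The second shows that the essential support of each $f_j$ has diameter at most $2\pi/m$. Hence $\theta(f_j)\leq1/m$, with equality only if $f_j$ is the indicator of an interval of length $2\pi/m$. The first identity at $x=0$ now gives
\[
\frac1m=\sum_j\theta(f_j)^2\leq\frac1m\sum_j\theta(f_j)\leq\frac1m .
\]
So there are exactly $m$ nonzero profiles, each of them such an indicator. This is (c) along the subsequence.

To return to the full sequence, fix a metric for vague convergence on a bounded set of measures containing all those in question. Add the $m$ distances to the limit in (c) and the terms $(1+|a_{n,i}-a_{n,j}|)^{-1}$, $i<j$, and take the infimum over the centres. We have shown that every subsequence of this numerical sequence has a further subsequence tending to zero. Hence it tends to zero, which is (c).
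\end{proof}

\section{Block projection processes}
\label{sec:block}

\subsection{Fermi shells in a general trap}

We specify a block state by its momenta at the point of observation. Fix $m$. In the original units, let $\Omega_n=-\Omega_n$ be a union of $m$ disjoint bounded intervals of positive length, and put
\begin{equation}
J_n=\Big\{k:\sqrt{(E_k-V_n(x_n))_+}\in\Omega_n\Big\},\qquad\ell_n=\frac{2\pi}{|\Omega_n|}.
\label{eq:shells}
\end{equation}
Our only assumption on the traps is that, for every $T$,
\begin{equation}
\ell_n\operatorname*{ess\,sup}_{|y-x_n|\leq T\ell_n}|V_n'(y)|=o\Big(\ell_n^{-2}+\inf_{p\in\Omega_n}p^2\Big).
\label{eq:slowly}
\end{equation}

\begin{prop}\label{prop:block}
A frame satisfying \eqref{eq:shells} and \eqref{eq:slowly} is regular and flat, and for every sequence $b_n$
\begin{equation}
\big(\nu_n-\one_{\ell_n\Omega_n}\de p/2\pi\big)(b_n+\cdot)\to0\quad\text{vaguely}.
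\label{eq:full}
\end{equation}
The processes $\Xi_n$ converge to $\cS_m$ if and only if the lengths of the $m$ intervals of $\ell_n\Omega_n$ tend to $2\pi/m$ and the gaps between them tend to infinity.
\end{prop}

\begin{proof}
Pass to local units, and write $\Omega=\ell_n\Omega_n$ and $\omega=\inf_{p\in\Omega}|p|$. Then $|\Omega|=2\pi$, and $V'=o(1+\omega^2)$ in $L^\infty_\loc$. In particular, every sequence of points of $\Omega$ that stays away from zero is admissible.

\emph{Regularity.} By passing to subsequences we may assume that either $\omega\to\infty$ or $\omega$ is bounded. In the first case $J$ eventually has no $T$-slow level. In the second case \eqref{eq:small} applies. So \eqref{eq:regular} holds.

To bound $\mu([-\frac12,\frac12])$, fix a continuous $g\geq0$ supported in $[-\frac12,\frac12]$ with $\int g=1$. Then $|\hat g|\geq\cos\frac12>\frac34$ on $[-1,1]$, and $|\hat g|\leq\frac14$ outside some interval $[-p_*,p_*]$. For large $n$, occupied levels with $p_k\leq p_*$ exist only in the second case, and their total density is bounded on $[-\frac12,\frac12]$ by Lemma~\ref{lem:density}. For the other occupied levels, \eqref{eq:coef} gives $|\int g\bar u_a\psi_k|\geq|c_k|/2$ whenever $a\in\Omega$, $a>p_*$ and $|p_k-a|\leq1$. By Bessel's inequality, the sum of $|c_k|^2$ over these $k$ is at most $4\|g\|_2^2$. A bounded number of such points $a$ suffices to account for $\Omega\cap(p_*,\infty)$, and $\psi_k^2\leq9|c_k|^2$ on $[-\frac12,\frac12]$. Hence the frame is regular.

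\emph{The shells are full.} Given $b_n$, extract a subsequence along which $\sigma_n(b_n+\cdot)\to f\,\de p/2\pi$ and $\zeta_n(b_n+\cdot)\to\zeta$. We may also assume that $b_n$ and the endpoints of the intervals of $\Omega-b_n$ converge in $[-\infty,\infty]$. Let $\Omega_\infty$ be the union of the limiting open intervals. Since $\sigma_n$ is carried by $\Omega$, $f=0$ almost everywhere outside $\Omega_\infty$.

Let $b\in\Omega_\infty$ be a Lebesgue point of $f$ with $b\neq-\lim b_n$, and put $a=b_n+b$. For some $\delta>0$ and all large $n$, we have $|a|\geq\delta$ and $[a-\delta,a+\delta]\subset\Omega$. It follows that $|E_k-a^2|\geq\delta|a|$ for all $k\notin J$. Fix $h\in C_c^\infty$ with $\|h\|_2=1$, and let $g=L^{-1/2}h(\cdot/L)$ with $L\geq1$. With $P=a\sqrt{1-V/a^2}$,
\[
(H-a^2)(g\bar u_a)=(-g''+2iPg'+iP'g)\,\bar u_a .
\]
On the support of $g$ we have $P'=-V'/2P=o(|a|)$. So the right side has $L^2$ norm at most $|a|(C/L+o(1))$, where $C$ denotes constants depending only on $h$ and $\delta$. Therefore $\sum_{k\notin J}|\int g\bar u_a\psi_k|^2\leq C/L^2+o(1)$. Parseval's identity, \eqref{eq:F} and \eqref{eq:coef} now give
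\[
1-\frac{C}{L^2}-o(1)\leq\int|\hat g(p-a)|^2\sigma_n(\de p)+\int|\hat g(p-a)\,\hat g(-p-a)|\,\sigma_n(\de p).
\]
Let $n\to\infty$ and then $L\to\infty$. The first integral tends to $f(b)$. If $|a|\to\infty$, the second tends to zero already as $n\to\infty$. If $a\to a_\infty\neq0$, its upper limit is at most $\frac1{2\pi}\int|\hat h(s)\hat h(-s-2La_\infty)|\de s$, which vanishes as $L\to\infty$. Hence $f(b)\geq1$.

Thus $f=\one_{\Omega_\infty}$ almost everywhere. Lemma~\ref{lem:pauli} and the bound $|\zeta|\leq f\,\de p/2\pi$ then force $\zeta=0$.

\emph{Conclusion.} We have shown that all sequences of translates of $\zeta_n$ and of $\sigma_n-\one_\Omega\,\de p/2\pi$ tend vaguely to zero. These measures are carried by $m$ intervals of bounded length. A partition of unity by integer translates of one function in $C_c$ therefore shows that their Fourier transforms tend to zero pointwise and boundedly. By Lemma~\ref{lem:onepoint} the frame is flat, and \eqref{eq:full} follows from \eqref{eq:same}.

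By \eqref{eq:full}, the stated conditions on the intervals imply (c) of Proposition~\ref{prop:criterion}. Conversely, under (c) each of the $m$ centres has one of the $m$ intervals at bounded distance. No interval can serve two centres, so each centre has exactly one, and the conditions follow.
\end{proof}

\subsection{$J$ of even and odd type}
\label{sec:evenodd}

Take $V=x^2/4$ and $x_n=0$. The sets of even type in~\cite{CMO} are the disjoint unions
\begin{equation}
J=\bigcup_{j=0}^{B-1}\inter{a_j^2M}{(a_j+1)^2M},\qquad0<a_0<\dots<a_{B-1},
\end{equation}
where we have absorbed their common width parameter into $M$ and the $a_j$. For the odd type, $a_0=0$ and the first block is replaced by $\inter{0}{M/4}$. These sets have the form \eqref{eq:shells}, with $m=2B$ and $m=2B-1$ respectively.

Let $M\to\infty$, with the $a_j$ depending on $M$ in any way. Each interval of $\Omega_n$ has length $\sqrt M(1+o(1))$, and the left side of \eqref{eq:slowly} is $O(1/M)$. By Proposition~\ref{prop:block}, the rescaled process converges to $\cS_m$ if and only if
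\begin{equation}
a_{j+1}-a_j\to\infty\ \text{ for all }j,\quad\text{and, for the even type, }\ a_0\to\infty .
\label{eq:gaps}
\end{equation}

For the even type $M$ need not diverge: it suffices that \eqref{eq:gaps} holds and $a_0M\to\infty$. Indeed, rounding then moves the endpoints by $O(1/(a_0\sqrt M))=o(\sqrt M)$, and \eqref{eq:slowly} follows from $1/M=o(a_0^2M)$.

The point of observation can also be moved. For a single block $\inter{L}{L+N}$ with $N\to\infty$ and $N/L\to0$, take any $|x_n|\leq(2-\eps)\sqrt L$ with $\eps>0$ fixed. Then $\ell_n\asymp\sqrt L/N$, condition \eqref{eq:slowly} reduces to $L/N=o(L)$, and the limit is $\cS_2$. Here $N$ may grow arbitrarily slowly with $L$.

\subsection{Every process in $\cC$ occurs}
\label{sec:all}

Let $\mathcal A$ be the family of symmetric finite unions of intervals of total length $2\pi$. We claim that every process \eqref{eq:class} is a weak limit of processes $\Det(\one_A)$ with $A\in\mathcal A$. For $n\geq4$ consider the even symbols
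\[
f^{(n)}(p)=(f_0\one_{[-n,n]})(p)+\sum_{j=1}^n(f_j\one_{[-n,n]})(|p|-4jn)+\frac{\pi\lambda_n}{n}\one_{[8n^2,8n^2+n]}(|p|),
\]
where $\lambda_n\in[0,1]$ is chosen so that $\theta(f^{(n)})=1$. Their profiles are $f_0$ together with the $f_j$, $j\geq1$, and their mirror images. By Lemma~\ref{lem:profiles} and \eqref{eq:gen}, $\Det(f^{(n)})$ converges to \eqref{eq:class}. Next, each $f^{(n)}\de p$ is a weak limit of measures $\one_A\de p$ with $A\in\mathcal A$: in each cell of a fine symmetric grid, replace $f^{(n)}$ by the indicator of a centred interval with the same integral. The claim follows, since $\Lambda_r(g,\cdot)$ is weakly continuous.

For $A\in\mathcal A$, take the harmonic trap with $x_n=0$ and $\Omega_n=nA$. By Propositions~\ref{prop:block} and~\ref{prop:limit}, this frame is regular and flat and has limit $\Det(\one_A)$. Weak convergence is metrisable, and \eqref{eq:regular}--\eqref{eq:flat} are countably many conditions. A diagonal choice therefore realises every member of $\cC$ as the limit of a regular and flat frame at the centre of the harmonic trap.

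\section{Local statistics at typical points}
\label{sec:typical}

We return to the original units. Let $V_n$ be traps and $J_n$ sets of $N=N_n\to\infty$ levels. Define the \emph{local spacing} $\ell(x)$ by
\begin{equation}
\mu\big([x-\tfrac12\ell(x),x+\tfrac12\ell(x)]\big)=1 .
\label{eq:spacing}
\end{equation}
Since $\rho_1>0$ almost everywhere, this defines a continuous function once $N\geq2$. For any bounded interval $I$ and any $t>0$,
\begin{equation}
\mu\{x\in I:\ell(x)>t\}\leq2|I|/t+1,
\label{eq:sparse}
\end{equation}
because a piece of $I$ of length at most $t/2$ containing such a point has mass at most one.

Let $\Gamma_T(x)$ and $\Delta_T(x)$ be the quantities \eqref{eq:regular} and \eqref{eq:flat}, computed at the point $x$ with unit of length $\ell(x)$. We call Borel sets $G_n$ \emph{typical} if $\mu(G_n)/N\to1$. Convergence in probability refers to the measures $\mu/N$. Suppose that $\Gamma_T$ and $\Delta_T$ tend to zero in probability for every $T$. Then, by a diagonal choice, there are typical sets $G_n$ such that every frame $(V_n,J_n,x_n,\ell(x_n))$ with $x_n\in G_n$ is regular and flat. In this case we say that \emph{typical frames are regular and flat}.

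\subsection{Regularity implies flatness at most points}

The bound \eqref{eq:sqrt} grows only like the square root of the length of the window. Oscillations of the density are therefore confined to a small part of any long window.

\begin{prop}\label{prop:flat}
For arbitrary traps, if $\Gamma_T\to0$ in probability for every $T$, then typical frames are regular and flat.
\end{prop}

\begin{proof}
Choose compact typical sets $G_n$ with $\sup_{G_n}\Gamma_T\to0$ for every $T$. Fix $T$, $\eps\in(0,\frac12)$ and $L\geq\max(T,9)$. We claim that, for large $n$, every $x\in G_n$ lies in an open interval $I$ with
\begin{equation}
\mu\big(I\cap\{\Delta_T>3T\eps\}\big)\leq\frac{15T}{\eps\sqrt L}\,\mu(I).
\label{eq:claim}
\end{equation}
If not, choose counterexamples $x_n\in G_n$ along a subsequence. The resulting frame is regular. By \eqref{eq:F} and Lemma~\ref{lem:onepoint}, $\bar\rho$ is bounded above and away from zero. Extract a convergent subsequence, and change the local unit of length by a constant factor so that the limit is $1$. With the origin at $x_n$, \eqref{eq:sqrt} gives $\int_{-3L}^{3L}|\rho_1-1|\leq3\sqrt L$ for large $n$. The interval $I=(-L,L)$ thus has $\mu(I)\geq L$.

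Put $e(y)=\int_{y-2T}^{y+2T}|\rho_1-1|$. If $e(y)\leq\eps$, then $|\ell(y)-1|\leq\eps$, and
\[
\Delta_T(y)=\int_{|u-y|\leq T\ell(y)}\Big|\rho_1(u)-\frac1{\ell(y)}\Big|\de u\leq\eps+2T\eps\leq3T\eps .
\]
Since $\int_Ie\leq12T\sqrt L$, the set $I\cap\{e>\eps\}$ has Lebesgue measure at most $12T\sqrt L/\eps$. Its $\mu$-measure exceeds this by at most $3\sqrt L$. So \eqref{eq:claim} holds for $I$, a contradiction.

Cover $G_n$ by finitely many intervals satisfying \eqref{eq:claim}. In a minimal subcover no point lies in more than two of them. Hence $\mu(G_n\cap\{\Delta_T>3T\eps\})\leq30TN/(\eps\sqrt L)$ for large $n$. As $L$ and $\eps$ are arbitrary, $\Delta_T\to0$ in probability.
\end{proof}

As a first application, let $V$ be any fixed trap and consider the semiclassical regime
\begin{equation}
V_n=\hbar_n^{-2}V,\qquad\hbar_n\to0,\qquad\sup_n\max_{k\in J_n}\hbar_n^2E_k<\infty,\qquad N_n\hbar_n^{2/3}\to\infty .
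\label{eq:semi}
\end{equation}
Since $\int V\psi_k^2\leq\hbar^2E_k$, the measures $\mu/N$ are tight. By \eqref{eq:sparse}, $\ell(x)/\hbar^{2/3}\to0$ in probability. For bounded $x$ and $\ell(x)$, the variation in local units is $v(T)=O(\ell(x)^3/\hbar^2)$. So \eqref{eq:small} shows that $\Gamma_T\to0$ in probability. Hence typical frames are regular and flat under \eqref{eq:semi}.

\subsection{Convex traps}

For convex traps no semiclassical parameter is needed. Let $s(J)$ be the number of dyadic ranges $\{k:2^i\leq k+1<2^{i+1}\}$ that meet $J$. Clearly $s(J)\leq1+\log_2(1+\max J)$.

Let $V$ be a convex trap, normalised so that $\min V=V(0)=0$. Write $d_k$ for the length of the interval $I_k=\{V\leq E_k\}$. All $k$ zeros of $\psi_k$ lie in $I_k$, and by Sturm comparison they are at least $\pi/\sqrt{E_k}$ apart. On the interval $\frac12I_k$ we have $V\leq E_k/2$, so every subinterval of it of length $\pi\sqrt{2/E_k}$ contains a zero. Therefore
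\begin{equation}
\pi(k-1)\leq d_k\sqrt{E_k}\leq9(k+1).
\label{eq:count}
\end{equation}
Both $d_k$ and $E_k$ increase with $k$. So for levels $k\geq3$ in the same dyadic range, the lengths $d_k$ differ by a factor of at most $12$.

The function $Q=E_k-V$ is concave and vanishes at the ends of $I_k$. Let $D(x)$ be the distance from $x\in I_k$ to the nearer end. Concavity gives $|Q'|\leq Q/D$. For $|y-x|\leq D(x)/2$ it follows that $Q(y)\leq\frac32Q(x)$, and so
\begin{equation}
\int_{x-t}^{x+t}|V'|\leq\frac{6t}{D(x)}\,Q(x)\qquad\text{for }t\leq D(x)/2 .
\label{eq:var}
\end{equation}
For $0<\delta<\frac12$, define the \emph{core} of level $k$ by
\[
C_k=\{x\in I_k:\ D(x)\geq\delta d_k,\ |x|\geq\delta^2d_k\}.
\]

\begin{lem}\label{lem:core}
There are absolute constants $C,\gamma>0$, and numbers $k_0(\delta)$ independent of the convex trap, such that $\int_{\R\setminus C_k}\psi_k^2\leq C\delta^\gamma$ for $k\geq k_0(\delta)$.
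\end{lem}

\begin{proof}
Drop the index $k$, and translate and dilate so that $I_k=[0,1]$. Let $x_*$ be the image of the origin, so that $Q(x_*)=\max Q=E$. By \eqref{eq:count}, $E\geq\pi^2(k-1)^2$, and by concavity $Q\geq ED$. We use the functions of the classical Sonin--P\'olya argument~\cite[\S7.31]{Szego},
\[
U=\psi'^2+Q\psi^2,\quad U'=Q'\psi^2;\qquad W=\frac UQ,\quad W'=-\frac{Q'\psi'^2}{Q^2}\ \text{ on }(0,1).
\]
Put $\vartheta=1/240$, and apply Lemma~\ref{lem:wkb} at the point $x$ with $t=\vartheta D(x)$. Its first hypothesis follows from \eqref{eq:var}. Also $t\sqrt{Q(x)}\geq\vartheta\sqrt E\,\delta^{3/2}\geq2$ if $D(x)\geq\delta$ and $k\geq k_0(\delta)$. Since $4|c|^2=W(x)$, we get
\begin{equation}
\int_{|y-x|\leq\vartheta D(x)}\psi(y)^2\de y\geq\frac\vartheta2D(x)W(x)\qquad\text{if }D(x)\geq\delta .
\label{eq:lower}
\end{equation}
In particular $\psi^2\leq2/(\vartheta\delta)$ on $\{D\geq\delta\}$. The part of this set within distance $\delta^2$ of $x_*$ thus has mass at most $4\delta/\vartheta$.

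By symmetry it remains to bound $Y(\delta)$, where $Y(x)=\int_{-\infty}^x\psi^2$. Let $0<x\leq\frac12$. We first note that $U(y)\leq2U(x)$ for all $y\leq x$. Indeed, $U$ is nondecreasing up to $x_*$. If $x>x_*$, then $W$ is nondecreasing on $[x_*,x]$ and $Q(x)\geq E/2$, so $U(y)\leq EW(x)\leq2U(x)$ on that interval.

Let $x_0\in(0,x)$ be the first point where $Q=Q(x)/2$. On $[x_0,x]$ we have $\psi^2\leq U/Q\leq4W(x)$. On $(-\infty,x_0)$ concavity gives $Q'\geq Q(x)/2x$. Moreover $U(-\infty)=0$, since $U$ is integrable and monotone near $-\infty$. Hence $\frac{Q(x)}{2x}Y(x_0)\leq U(x_0)\leq2U(x)$. Adding the two parts gives $Y(x)\leq8xW(x)$.

Combined with \eqref{eq:lower}, this yields
\[
Y\big((1+\vartheta)x\big)\geq\Big(1+\frac{\vartheta}{16}\Big)Y\big((1-\vartheta)x\big),\qquad\delta\leq x\leq\tfrac12 .
\]
Iterating, and using $Y\leq1$, we obtain $Y(\delta)\leq C\delta^\gamma$ with an absolute $\gamma\in(0,1)$.
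\end{proof}

\begin{prop}\label{prop:convex}
If the traps $V_n$ are convex and $s(J_n)=o(N_n)$, then typical frames are regular and flat.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:flat} it suffices to treat $\Gamma_T$. Fix $T$, $\eps$ and $\delta$, and put $\eta=\delta/(100T^2)$. By Lemma~\ref{lem:core}, the measure $\mu'=\sum_{k\in J}\one_{\R\setminus C_k}\psi_k^2\,\de x$ has total mass at most $C\delta^\gamma N+k_0(\delta)$. We discard three sets of points.
\begin{itemize}
\item[(1)] The complement of $\bigcup_{k\in J}C_k$. Its $\mu$-measure is at most $\mu'(\R)$.
\item[(2)] The union of all open intervals $I$ with $\mu'(I)>\eps\mu(I)$. By the covering argument in the proof of Proposition~\ref{prop:flat}, its $\mu$-measure is at most $2\mu'(\R)/\eps$.
\item[(3)] The points of $\bigcup_{k\in J}C_k$ with $\ell(x)>\eta|x|$. Since $C_k\subset\{\delta^2d_k\leq|x|\leq d_k\}$, the remark after \eqref{eq:count} shows that the cores are covered by $O_\delta(s(J))$ intervals $\pm[2^i,2^{i+1}]$. By \eqref{eq:sparse}, each of them contributes at most $2/\eta+1$.
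\end{itemize}

Let $x$ be any remaining point, and suppose that the window $[x-T\ell(x),x+T\ell(x)]$ meets $C_k$. Then $|x|\leq d_k+T\eta|x|$, so $|x|\leq2d_k$ and $\ell(x)\leq2\eta d_k$. It follows that $x\in I_k$ and $D(x)\geq\delta d_k/2$. By \eqref{eq:var} with $t=2T\ell(x)$,
\[
T\int_{|y-x|\leq2T\ell(x)}|V'(y)|\,\de y\leq\frac{48T^2\eta}{\delta}\big(E_k-V(x)\big)<E_k-V(x).
\]
So level $k$ is not $T$-slow at $x$. The mass of the $T$-slow levels in the window is therefore at most the $\mu'$-mass of the window. As $x$ is not in the set (2), $\Gamma_T(x)\leq\eps$.

We conclude that $\limsup N^{-1}\mu\{\Gamma_T>\eps\}\leq(1+2/\eps)C\delta^\gamma$. Now let $\delta\to0$.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

\paragraph{The condition on the levels.} Take the harmonic trap, and suppose that $s(J_n)\geq cN_n$ along a subsequence, with $c>0$. Let $G_n$ be any typical sets. We shall find points $x_n\in G_n$, along a further subsequence, for which $\Xi_n$ has no limit point in $\cC$.

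Choose one level of $J$ in each occupied dyadic range, and keep the upper half of them. This leaves at least $cN/2$ levels, the smallest of which tends to infinity. No point lies in more than seven of the corresponding intervals $Z_k=[\frac12\sqrt k,3\sqrt k]$. By Markov's inequality, one of these levels $k=k_n$ satisfies
\[
\mu(Z_k)\leq30/c,\qquad\mu(Z_k\setminus G_n)\to0 .
\]
We use the classical fact that $\sqrt k\,\psi_k(\sqrt k\,x)^2\de x$ converges weakly to the arcsine law on $[-2,2]$; it follows from the Plancherel--Rotach asymptotics~\cite[\S8.22]{Szego}. In particular, the $\psi_k^2$-mass of $[\sqrt k,2\sqrt k]$ tends to $1/3$.

For $0<\eta<1$, consider the points of $[\sqrt k,2\sqrt k]$ with $\ell(x)<\eta\sqrt k$. An $\eta\sqrt k$-separated set of such points has at most $30/c$ elements, since they are the centres of disjoint intervals of mass one inside $Z_k$. So these points are covered by at most $30/c$ intervals of length $2\eta\sqrt k$. For a small fixed $\eta$, their $\psi_k^2$-mass is eventually below $1/4$. Hence there is $x_n\in G_n\cap[\sqrt k,2\sqrt k]$ with $\ell(x_n)\geq\eta\sqrt k$.

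In the local units at $x_n$, a subsequence of $\psi_k^2\,\de x$ converges to an arcsine law or to a point mass. Neither is dominated by Lebesgue measure. On the other hand, the number of points of $\Xi_n$ in an interval has variance at most its mean. If these numbers converge in law, their means are therefore bounded and they are uniformly integrable. Convergence to a member of $\cC$ would thus force $\rho_1\de x\to\de x$ vaguely. This is impossible, since $\rho_1\geq\psi_k^2$.

\paragraph{The class of limits.} Take the convex traps $V_n(x)=(|x|-n)_+$, with $J_n=\{k:\sqrt{E_k}\in A\}$ and $A\in\mathcal A$. By Propositions~\ref{prop:block} and~\ref{prop:limit}, at all points $|x_n|\leq n-\sqrt n$ we have $\ell(x_n)\to1$, and the local limit is $\Det(\one_A)$. By flatness these points carry mass $2n(1+o(1))$. The density is bounded by Lemma~\ref{lem:density}, and the inequality $\int V_n\psi_k^2\leq E_k$ shows that $\{|x|>n+\sqrt n\}$ has mass $O(N/\sqrt n)$. So the sets $\{|x|\leq n-\sqrt n\}$ are typical. Also $\max J_n=O(n)$ by \eqref{eq:count}, so $s(J_n)=o(N_n)$. By Section~\ref{sec:all} and a diagonal choice, every member of $\cC$ is the local limit at all points of some typical sets, for a sequence satisfying the hypotheses of Proposition~\ref{prop:convex}.

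\section{Summary and remarks}
\label{sec:sum}

The results above combine into the following statement. Traps, frames, regularity and flatness are as in Section~\ref{sec:fermions}, and $\cC$ is the class \eqref{eq:class}.

\begin{thm}
\leavevmode
\begin{itemize}
\item[(i)] In a regular and flat frame, every subsequence of the rescaled fermion processes $\Xi_n$ has a further subsequence converging weakly to a member of $\cC$, whose symbols are the profiles of the momentum distribution. Conversely, every member of $\cC$ is the limit of such a frame at the centre of the harmonic trap.

\item[(ii)] In a regular and flat frame, $\Xi_n$ converges to the $\alpha$-determinantal sine process $\cS_m$, $\alpha=-1/m$, if and only if its two-point function converges vaguely to that of $\cS_m$. This happens if and only if the momentum distribution splits into $m$ full intervals of equal length at diverging distances, in the sense of Proposition~\ref{prop:criterion}(c).

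\item[(iii)] Let $J_n$ be sets of $N_n\to\infty$ levels. Suppose either that the traps $V_n$ are convex and $s(J_n)=o(N_n)$, or that \eqref{eq:semi} holds. Then there are sets $G_n$, containing on average $N_n-o(N_n)$ particles, such that every frame with $x_n\in G_n$ and $\ell_n=\ell(x_n)$ given by \eqref{eq:spacing} is regular and flat. Thus (i) and (ii) apply at all these points. Every member of $\cC$ arises in this way from convex traps. For the harmonic trap the condition $s(J_n)=o(N_n)$ is also necessary.

\item[(iv)] Every block state \eqref{eq:shells} satisfying the local condition \eqref{eq:slowly} gives a regular and flat frame. It converges to $\cS_m$ if and only if its $m$ rescaled intervals have asymptotically equal lengths and diverging gaps. In particular, for the states of even or odd type of~\cite{CMO}, convergence holds along every joint limit with $M\to\infty$ and \eqref{eq:gaps}. For the even type, $M\to\infty$ can be weakened to $a_0M\to\infty$.
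\end{itemize}
\end{thm}

Part (i) is Lemma~\ref{lem:profiles}, Proposition~\ref{prop:limit} and Section~\ref{sec:all}. Part (ii) is Proposition~\ref{prop:criterion}. Part (iii) was proved in Section~\ref{sec:typical}, and part (iv) is Proposition~\ref{prop:block} together with Section~\ref{sec:evenodd}.

\subsection{Pair statistics and number variance}

The limit \eqref{eq:limit}, with Poisson density $\lambda$, has structure factor
\begin{equation}
S(q)=1-\sum_{j\in I}\int f_j(p)f_j(p+q)\frac{\de p}{2\pi},\qquad
S(0)=\lambda+\sum_{j\in I}\int f_j(1-f_j)\frac{\de p}{2\pi}.
\end{equation}
Its number variance in an interval of length $L$ is $S(0)L+o(L)$ as $L\to\infty$. The variance is therefore sublinear exactly when there is no Poisson part and all the symbols are indicators. At the other extreme, Proposition~\ref{prop:limit} shows that a regular and flat frame converges to $\Poi(1)$, the case $\alpha=0$, if and only if $\sup_a\nu_n([a,a+1])\to0$.

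\subsection{Other $\alpha$-determinantal processes}

Let $f$ be a symbol with $\theta(f)=1/m$. The $\alpha$-determinantal process with $\alpha=-1/m$ and kernel $m\kappa_f(x-y)$ belongs to $\cC$ whenever $m$ is even, and also for odd $m$ if $f$ is even. All these processes are therefore scaling limits of eigenstates in the harmonic trap. For even $m$ the kernel may be complex, although every $K_J$ is real.

\subsection{Exceptional points}

Flatness cannot be dropped from (i). For the odd levels $J=\{1,3,\dots,2n-1\}$ of the harmonic trap, parity gives
\[
K_J(x,y)=\tfrac12\big(K_{\inter{0}{2n}}(x,y)-K_{\inter{0}{2n}}(x,-y)\big).
\]
The frame with $x_n=0$ and $\ell_n=n^{-1/2}$ is regular, by Lemma~\ref{lem:density} and \eqref{eq:small}. Its limit kernel is the odd part of a sine kernel, so the limit process is not translation invariant. The same example shows that an exceptional set is needed in (iii). The Theorem says nothing about the limits at such points, and it gives no rate of convergence.

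\end{document}
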